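# The Regularized S-Lemma for Polynomial Objectives: Characterization and Multiplier Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Huy and Li showed that the S-lemma holds for every feasible quadratic constraint $g\le 0$ once the term $\epsilon(\|x\|^2+1)$ is added to the Lagrangian. We determine which constraints keep this property when the objective is a polynomial of degree at most $2d$, the added term is $\epsilon(\|x\|^2+1)^d$ and the multiplier is a nonnegative polynomial. Suppose that there are $n\ge2$ variables and that the feasible set is neither empty nor the whole space. Then the regularized S-lemma holds for all polynomial objectives if and only if it holds for all quartic ones, and if and only if $g$ is bounded below. In that case an explicit multiplier of degree $O(\epsilon^{-1/4})$ suffices. This order is optimal in the worst case when $n\ge3$, $d\ge2$ and the Slater condition holds. We also determine when the regularization can be omitted. On an ellipsoid the same order is achieved by sums of squares. Thus, for a fixed polynomial, the Lasserre hierarchy on a ball has error $O(r^{-4})$ at level $r$, and for $n\ge4$ one quartic attains this rate.

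**Key Words.** S-lemma, regularized S-lemma, polynomial multipliers, degree bounds, Lagrangian duality, Lasserre hierarchy.

**AMS subject classification.** 90C26, 90C23, 14P10, 41A17.

## 1 Introduction

Let $f$ and $g\not\equiv0$ be quadratic functions on $\mathbb R^n$, and let $g(x)\le0$ be feasible. Jeyakumar, Huy and Li [5] proved two complementary facts about the S-lemma (see [10] for a survey). Its classical form is valid for every $f$ exactly when $g$ satisfies the Slater condition. Its regularized form,

$$[g(x)\le0\Rightarrow f(x)\ge0]\iff(\forall\epsilon>0)(\exists\lambda\ge0)(\forall x)\ \ f(x)+\lambda g(x)+\epsilon(\|x\|^2+1)\ge0,$$

is valid for every $f$ with no further condition on $g$.

We ask which quadratic constraints have these properties for all *polynomial* objectives. Constant multipliers cannot serve, as $f=1-x^4$ and $g=x^2-1$ show. We therefore take the multiplier from the cone $\mathcal P$ of polynomials that are nonnegative on $\mathbb R^n$, with no limit on its degree. Put $w(x)=\|x\|^2+1$. For $\deg f\le2d$, the two statements become

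$$[g(x)\le0\Rightarrow f(x)\ge0]\iff(\exists\lambda\in\mathcal P)\ \ f+\lambda g\in\mathcal P,\tag{1}$$

$$[g(x)\le0\Rightarrow f(x)\ge0]\iff(\forall\epsilon>0)(\exists\lambda\in\mathcal P)\ \ f+\lambda g+\epsilon w^d\in\mathcal P.\tag{2}$$

Assume that the feasible set is neither empty nor $\mathbb R^n$. We prove the following.

* Statement (1) holds for all $f$ exactly when the Slater condition holds and either $n=1$, or $n=2$ and $g$ is bounded below (Theorem 3.1).
* For $n\ge2$, statement (2) holds for all $f$ exactly when $g$ is bounded below. Quartic objectives already decide the matter (Theorem 4.1).
* If $g$ is bounded below, a multiplier of degree $O(\epsilon^{-1/4})$ suffices in (2). Without a Slater point, degree $2d-2$ is enough. With a Slater point, $n\ge3$ and $d\ge2$, the worst-case degree has exactly the order $\epsilon^{-1/4}$ (Theorem 5.1).
* On an ellipsoid, the order $\epsilon^{-1/4}$ is also achieved by sums of squares (Theorem 5.2).

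The closest earlier work uses sums of squares in place of $\mathcal P$. For ellipsoids, (2) without a degree bound follows from Putinar's theorem [13]. Powers [11] treated cylinders with one unbounded direction. On general cylinders, sums of squares are insufficient (Remark 4.1). The term $\epsilon w^d$ also appears in the certificates of Putinar and Vasilescu [14, 8], which apply to unbounded sets but require a denominator. The positive cases of (1) are known [6, 9, 17], and our contribution there is that no others exist. Scheiderer [16] proved the corresponding failure for sums of squares in dimension at least three. As far as we recall, counterexamples for multipliers of the fixed degree $\deg f-2$ appear in a thesis of P. Jukic.

On the ball, the best published bound known to us for arbitrary objectives is the degree $O(\epsilon^{-1/2})$ of Slot [19], which corresponds to the bound of Fang and Fawzi [3] on the sphere. We halve this exponent and show that the new one is optimal, although our constants are not explicit in $n$ and $d$. Lower bounds for sums of squares were obtained by Stengle [20] for a degenerate description of an interval, by Baldi and Slot [1] for the cube, and by Zhao and Gan [21] for worst-case Archimedean descriptions. Our lower bound concerns a single smooth convex quadratic constraint and applies to all nonnegative multipliers.

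The upper bound comes from a multiplier that records the value of $f$ just inside the feasible set and is damped by a Chebyshev polynomial. The negative results come from magnifying a boundary point. The passage to sums of squares rests on the Fefferman–Phong decomposition [4], in the form given by Lerner and Morimoto [7].

Section 2 collects notation and quoted results. Sections 3 and 4 characterize (1) and (2). Section 5 treats the degree of the multiplier and its consequences for duality.

## 2 Preliminaries

Throughout, $g$ is a polynomial of degree at most two on $\mathbb R^n$, and $[g\le0]=\{x:g(x)\le0\}$. We call $g$ *nontrivial* if $\emptyset\ne[g\le0]\ne\mathbb R^n$. The *Slater condition* means that $g$ takes a negative value. If a nontrivial $g$ satisfies it, then $g$ changes sign on some line, and so there is a point $a$ with

$$g(a)=0,\qquad\nabla g(a)\ne0.\tag{3}$$

The implications from right to left in (1) and (2) are immediate, so only the converse implications need proof.

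Let $\|f\|$ be the largest absolute value of a coefficient of $f$. For an integer $d\ge1$, set

$$\mathcal F_d(g)=\{f:\ \deg f\le2d,\ \|f\|\le1,\ f\ge0\text{ on }[g\le0]\},$$

$$D_d(f,\epsilon)=\inf\{\deg\lambda:\ \lambda\in\mathcal P,\ f+\lambda g+\epsilon w^d\in\mathcal P\},$$

where $\deg0=0$. The letter $C$ denotes positive constants depending only on $n$, $d$ and $g$. The same applies to the constants in $O(\cdot)$.

After an invertible affine substitution and multiplication by a positive number, a nontrivial $g$ is of one of four types. Here $u=(x_1,\dots,x_k)$ and $x=(u,v)$.

* (A) $g=\|u\|^2$, with $1\le k\le n$.
* (B) $g=\|u\|^2-1$, with $1\le k\le n$.
* (C) $g=\|u\|^2-x_n$, with $0\le k<n$.
* (D) The quadratic part of $g$ has a negative eigenvalue.

Types (A) and (B) are those bounded below, and only type (A) violates the Slater condition. An affine substitution preserves degrees and changes $w$ and $\|f\|$ by bounded factors. We may therefore use these normal forms in the proofs.

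For odd $N$, let $\kappa_N$ be the even polynomial of degree $N-1$ defined by

$$\kappa_N(\sin\theta)=\frac{\sin N\theta}{N\sin\theta}.$$

This formula gives

$$|\kappa_N(s)|\le\min\Big\{1,\frac1{N|s|}\Big\}\quad(-1\le s\le1),\qquad\kappa_N(is)\ge1\quad(s\in\mathbb R).\tag{4}$$

It also shows that $\kappa_N(s/N)\to(\sin s)/s$ locally uniformly on $\mathbb C$.

We use two inequalities of Bernstein (see [2]). A univariate polynomial $Q$ of degree at most $m$ satisfies

$$|Q(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^m\max_{[-1,1]}|Q|\le e^{m|\zeta|}\max_{[-1,1]}|Q|\qquad(\zeta\in\mathbb C).\tag{5}$$

A bounded function $h$ on $\mathbb R$ with frequencies in $[-m,m]$ satisfies $\|h'\|_\infty\le m\|h\|_\infty$.

The next two results are used only in Theorem 3.1 and Theorem 5.2, respectively.

**Lemma 2.1** *Suppose that $n=1$ and $g$ is nontrivial and satisfies the Slater condition (see [6]), or that $n=2$ and $g$ is $x_1^2+x_2^2-1$ (Scheiderer [17]) or $x_1^2-1$ (Marshall [9]). Then each polynomial that is nonnegative on $[g\le0]$ equals $\sigma_0-\sigma_1g$ for some sums of squares $\sigma_0,\sigma_1$.*

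**Lemma 2.2** (Lerner and Morimoto [7, Theorem 3.1.1]) *Let $F\ge0$ be a $C^{3,1}$ function on $\mathbb R^m$ with bounded fourth derivatives. Then $F=\sum_{j=1}^Jb_j^2$, where $b_j\in C^{1,1}$ and*

$$\|b_j''\|_\infty^2+\|(b_j'\otimes b_j'')'\|_\infty+\|(b_jb_j'')''\|_\infty\le C_m\|F^{(4)}\|_\infty.$$

*Derivatives are taken in the sense of distributions, and $J$ and $C_m$ depend only on $m$.*

## 3 Characterization of the S-Lemma for Polynomial Objectives

We first show that a constraint which is unbounded below defeats even the regularized statement. The proof combines an a priori degree bound, as in the stability arguments of [12], with Hilbert's method of perturbing a sum of squares (see [15]).

**Lemma 3.1** *Let $n\ge2$, and let $g$ be nontrivial and unbounded below. Then there are a quartic $f$, nonnegative on $[g\le0]$, and $\epsilon>0$ such that no $\lambda\in\mathcal P$ satisfies $f+\lambda g+\epsilon w^2\in\mathcal P$.*

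**Proof.** *Step 1: a degree bound.* Let $\deg h\le4$, $\lambda\in\mathcal P$ and $h+\lambda g\in\mathcal P$. Then $0\le\lambda\le h$ on the set where $g\le-1$. For type (D), this set contains all distant points of an open cone, so $\deg\lambda\le4$. For type (C), the substitution $x_n=x_n'+\|u\|^2$ turns the set into a half-space. This substitution and its inverse at most double degrees. Hence $\deg\lambda\le16$ in both cases.

*Step 2: a test polynomial.* For $\eta>0$, let

$$F(x)=x_1^2(1-x_1)^2+x_2^2(1-x_2)^2+\sum_{i\ge3}x_i^2-\eta(1-x_1)(1-x_2)(1-x_1-x_2).$$

The sum of squares in this formula has exactly four zeros, namely $0$, $e_1$, $e_2$ and $e_1+e_2$. Its Hessian is positive definite at each of them. The cubic vanishes to second order at the last three, and it is dominated by the sum of squares at infinity. We may therefore fix $\eta$ so small that $F(x)\ge0$ whenever $\|x\|\ge1/4$. Note that

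$$F(e_1)=F(e_2)=F(e_1+e_2)=0,\qquad F(0)=-\eta.$$

*Step 3: magnification.* Let $\ell(x)=x_1+x_2-\frac12$, and take $a$ as in (3). Choose an invertible affine map $T$ with $\nabla g(a)^{\top}T(x)=-\ell(x)$, and put $T_\delta(x)=a+\delta T(x)$. Then

$$g_\delta:=\delta^{-1}g\circ T_\delta\to-\ell$$

locally uniformly as $\delta\downarrow0$. For small $\delta$ we have $g_\delta>0$ on $\{\|x\|\le1/4\}$. Thus the quartic $f_\delta=F\circ T_\delta^{-1}$ is nonnegative on $[g\le0]$.

Suppose that the lemma is false. Then there are $\lambda_\delta\in\mathcal P$ with $f_\delta+\lambda_\delta g+\delta w^2\in\mathcal P$. The polynomials $\Lambda_\delta=\delta\,\lambda_\delta\circ T_\delta$ are nonnegative, have degree at most $16$, and satisfy

$$F+\Lambda_\delta g_\delta+\delta(w\circ T_\delta)^2\ge0.$$

They are consequently uniformly bounded on a fixed ball on which $\ell\ge1$. A subsequence converges to some $\Lambda\in\mathcal P$ with $F-\Lambda\ell\in\mathcal P$.

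On the half-space $\ell\ge0$ we have $0\le\Lambda\ell\le F$. So $\deg\Lambda\le3$, and nonnegativity gives $\deg\Lambda\le2$. Moreover, $\Lambda$ vanishes at $e_1$, $e_2$ and $e_1+e_2$. The zero set of a nonnegative quadratic is an affine subspace, so $\Lambda(0)=0$. This gives $F(0)\ge0$, a contradiction. $\square$

**Theorem 3.1** *(Characterization of the polynomial S-lemma) For a nontrivial quadratic function $g$, the following are equivalent:*

(i) *Statement (1) holds for each polynomial $f$.*

(ii) *The Slater condition holds, and either $n=1$, or $n=2$ and $g$ is bounded below.*

**Proof.** [(ii) $\Rightarrow$ (i)] This is Lemma 2.1.

[(i) $\Rightarrow$ (ii)] For type (A), the function $x_1$ vanishes on $[g\le0]$, but $x_1+\lambda g$ changes sign near the origin for every polynomial $\lambda$. So the Slater condition holds. By Lemma 3.1, it remains to exclude $n\ge3$.

Let $n\ge3$, put $t=-g$, and take $a$ as in (3). Choose affine functions $y_1,\dots,y_{n-1}$ vanishing at $a$ such that $(t,y_1,\dots,y_{n-1})$ are analytic coordinates near $a$. Consider the following variant of Motzkin's form:

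$$M(t,y_1,y_2)=t^3-3ty_1^2y_2^2+y_1^2y_2^2(y_1^2+y_2^2).\tag{6}$$

It is nonnegative for $t\ge0$, by the inequality of arithmetic and geometric means. By (i), there is $\lambda\in\mathcal P$ with $M-t\lambda\ge0$.

Set $y_3=\dots=y_{n-1}=0$, and expand $\lambda$ in $t$ and $y=(y_1,y_2)$. Give $t$ weight two and each $y_i$ weight one, so that $M$ has weight six. Since $0\le t\lambda\le M$ for $t>0$, the functions $\delta^{-4}\lambda(\delta^2t,\delta y)$ stay bounded at each point with $t>0$ as $\delta\downarrow0$. Hence $\lambda$ has no terms of weight less than four. Its part of weight four,

$$\lambda_0=\alpha t^2+\beta(y)t+\gamma(y),$$

satisfies $\lambda_0\ge0$ and $M-t\lambda_0\ge0$ on $\mathbb R^3$.

The coefficients of $t^3$ and $t^2$ in $M-t\lambda_0$ show that $\alpha=1$ and that the quadratic form $\beta$ is negative semidefinite. At $y=e_i$ we have $-\beta(e_i)t^2-\gamma(e_i)t\ge0$ for all $t$, so $\gamma(e_i)=0$. Then $\lambda_0\ge0$ forces $\beta(e_i)=0$ for $i=1,2$, and therefore $\beta=0$. As $\gamma\ge0$, we get $\lambda_0(1,1,1)\ge1$. This contradicts $M(1,1,1)=0$. $\square$

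Thus, in three or more variables, no nontrivial quadratic constraint satisfies (1) for all $f$. We next determine how much is recovered by regularization.

## 4 Regularized S-Lemma for Polynomial Objectives

Multipliers that are polynomials in the constraint and are small on the feasible set are a familiar device (see [18]). In the next lemma, such a factor is multiplied by a polynomial that approximates the value of $f$ on the surface $g=-N^{-2}$. This second factor produces the error $N^{-4}$.

**Lemma 4.1** *Let $g$ be of type (B), let $f\in\mathcal F_d(g)$, and let $N$ be odd. Then there is $\lambda\in\mathcal P$ with $\deg\lambda\le6N+2d-2$ such that*

$$f+\lambda g+CN^{-4}w^d\in\mathcal P.$$

**Proof.** Put $t=1-\|u\|^2$ and $p=-\frac12u^{\top}\nabla_uf$. Given $x=(u,v)$, choose a unit vector $\omega$ with $u=\|u\|\omega$, and set

$$\phi(\tau)=f(\sqrt{1-\tau}\,\omega,v)\quad(\tau\le1),\qquad c=\phi(0),\qquad b=\phi'(0),\qquad W=w(x)^d.$$

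Then $f(x)=\phi(t)$, and $p(x)=(1-t)\phi'(t)$ if $t<1$. Also $\phi\ge0$ on $[0,1]$, so $c\ge0$.

The numbers $|f(x)|$, $|p(x)|$, $c$ and $|b|$ are at most $CW$, and $|\phi''|\le CW$ on $[-\frac12,\frac12]$. Hence there is $A=A(n,d)>0$ such that, for every $x$,

$$|f(x)-c-bt|\le At^2W,\qquad|p(x)-b|\le A|t|W,\qquad c+b\tau\ge-A\tau^2W\quad(\tau\ge0).\tag{7}$$

Indeed, these follow from Taylor's formula when $|t|$, respectively $\tau$, is at most $\frac12$. Otherwise they follow from the bounds on $f(x)$, $p(x)$, $c$ and $b$.

Let $K=N^2$, and define the polynomials

$$\mu=f+(K^{-1}-t)p+5A(K^{-2}+t^2)w^d,\qquad\chi=\kappa_N(\sqrt t)^6,\qquad\lambda=K\chi\mu.\tag{8}$$

Since $\kappa_N$ is even, $\chi$ is a nonnegative polynomial of degree $6(N-1)$ in $x$. Also $\deg\mu\le2d+4$. This gives the stated degree.

Fix $x$, and write

$$s=Kt,\qquad\eta=AW/K^2,\qquad m=c+b/K,\qquad\ell=c+bt=(1-s)c+sm.$$

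By (7), we have $m\ge-\eta$ and $|f-\ell|\le s^2\eta$. Moreover,

$$|f+(K^{-1}-t)p-m|\le(2s^2+|s|)\eta\le3(1+s^2)\eta.$$

Therefore

$$m+2(1+s^2)\eta\le\mu\le m+8(1+s^2)\eta.\tag{9}$$

In particular $\mu\ge0$, so $\lambda\in\mathcal P$. We now estimate $f+\lambda g=f-s\chi\mu$, using (4) and (9).

*Case 1: $s\le0$.* Here $\chi\ge1$, and so

$$f-s\chi\mu\ge\ell-s^2\eta+|s|\mu\ge(1-s)c+\big(2|s|(1+s^2)-s^2\big)\eta\ge0.$$

*Case 2: $0\le s\le1$.* Here $\chi\le1$, and so

$$f-s\chi\mu\ge\ell-s^2\eta-s\mu\ge(1-s)c-\big(s^2+8s(1+s^2)\big)\eta\ge-17\eta.$$

*Case 3: $s\ge1$.* Here $f(x)\ge0$ and $\chi\le s^{-3}$. Taking $\tau=2t$ in (7), we get

$$c=2\ell-(c+2bt)\le2f+6s^2\eta.$$

Hence $sm=(s-1)c+\ell\le(2s-1)f+6s^3\eta$. By (9),

$$s\mu\le(2s-1)f+22s^3\eta.$$

Since $2s-1\le s^3$, it follows that $f-s\chi\mu\ge-22\eta$.

In all cases, $f+\lambda g\ge-22AN^{-4}w^d$. $\square$

**Theorem 4.1** *(Regularized polynomial S-lemma) Let $n\ge2$. For a nontrivial quadratic function $g$, the following are equivalent:*

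(i) *Statement (2) holds for each $d\ge1$ and each $f$ of degree at most $2d$.*

(ii) *Statement (2) holds for $d=2$ and each $f$ of degree at most four.*

(iii) *The function $g$ is bounded below.*

*If they hold, then $D_d(f,\epsilon)\le C\epsilon^{-1/4}$ for all $f\in\mathcal F_d(g)$ and $0<\epsilon\le1$. If the Slater condition fails, then $D_d(f,\epsilon)\le2d-2$.*

**Proof.** [(i) $\Rightarrow$ (ii)] This is a special case.

[(ii) $\Rightarrow$ (iii)] This is Lemma 3.1.

[(iii) $\Rightarrow$ (i)] By scaling, it suffices to prove the degree bounds for $f\in\mathcal F_d(g)$. For type (B), apply Lemma 4.1 with the least odd $N$ such that $CN^{-4}\le\epsilon$.

For type (A), we have $f(0,v)\ge0$, and the mean value theorem gives

$$f(x)\ge-C\|u\|w^{d-1/2}\ge-\epsilon w^d-\frac{C^2}{4\epsilon}w^{d-1}\|u\|^2.$$

So $\lambda=C^2w^{d-1}/(4\epsilon)$ is a multiplier of degree $2d-2$. $\square$

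**Remark 4.1** The cone $\mathcal P$ cannot be replaced by sums of squares in Theorem 4.1. Take $n=3$, $g=x_1^2-1$ and $f=M(1,x_2,x_3)$, with $M$ as in (6). Suppose that $f+\epsilon w^3=\sigma_0-\sigma_1g$ with sums of squares $\sigma_0,\sigma_1$ for each $\epsilon>0$. Set $x_1=0$ and let $\epsilon\downarrow0$. The sums of squares of degree at most six form a closed cone, so Motzkin's polynomial would be a sum of squares, which it is not [15].

## 5 Multiplier Degree and Duality

In this section we show that the exponent $1/4$ is optimal. The lower bound uses the following polynomial.

**Example 5.1** For $t\in\mathbb R$ and $y\in\mathbb R^3$, put $z_1=y_2y_3$, $z_2=y_1y_3$, $z_3=y_1y_2$ and $\sigma=z_1+z_2+z_3$. Define

$$\Phi(t,y)=(t-\|y\|^2+6\sigma)^2+5\|z\|^2-2\sigma^2.$$

Then $\Phi(\delta^2t,\delta y)=\delta^4\Phi(t,y)$, and

$$\Phi(1,e_i)=0\quad(i=1,2,3),\qquad\Phi\Big(-\frac53,\frac{e_1+e_2+e_3}3\Big)=-\frac1{27}.\tag{10}$$

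We claim that $\Phi\ge0$ whenever $t\ge0$. Only the case $5\|z\|^2<2\sigma^2$ needs proof. In that case the numbers $\zeta_i=z_i/\sigma$ satisfy

$$\zeta_i^2+\tfrac12(1-\zeta_i)^2\le\|\zeta\|^2<\tfrac25,$$

so $\frac19<\zeta_i<1$. Since $z_1z_2z_3$ is a square, $\sigma>0$. Next,

$$y_1^2=\frac{z_2z_3}{z_1}\le\frac{(1-\zeta_1)^2}{4\zeta_1}\,\sigma<\frac{16}9\sigma,$$

and the same bound holds for $y_2^2$ and $y_3^2$. Thus $t-\|y\|^2+6\sigma>\frac23\sigma$. Since $\|z\|^2\ge\sigma^2/3$, we obtain $\Phi>\frac49\sigma^2-\frac13\sigma^2>0$.

**Theorem 5.1** *(Optimal multiplier degree) Let $n\ge3$ and $d\ge2$. Let $g$ be nontrivial and bounded below, and let it satisfy the Slater condition. Then there are $c,C,\epsilon_0>0$ such that*

$$c\,\epsilon^{-1/4}\le\sup_{f\in\mathcal F_d(g)}D_d(f,\epsilon)\le C\epsilon^{-1/4}\qquad(0<\epsilon\le\epsilon_0).$$

*If $n\ge4$, the lower bound holds for a single quartic $f$, independent of $\epsilon$, whose minimum on $[g\le0]$ is zero.*

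**Proof.** The upper bound is part of Theorem 4.1. For the lower bound, let $g$ be of type (B). Put $q=\min\{n-1,3\}$, $t=-g$ and $y=(x_2,\dots,x_{q+1})$. For $0<\delta\le1$, define

$$\Phi_\delta(t,y)=\begin{cases}\Phi(t,y)&\text{if }q=3,\\ \Phi(t,y_1,y_2,\delta-y_1-y_2)&\text{if }q=2.\end{cases}$$

Then $\Phi_\delta(\delta^2t,\delta y)=\delta^4\Phi_1(t,y)$. The quartics $f_\delta=\Phi_\delta(-g,y)$ are nonnegative on $[g\le0]$. Their coefficients are uniformly bounded, so normalizing them only changes constants. For $n\ge4$ they do not depend on $\delta$, and they vanish at $x=e_1$. It therefore suffices to prove the lower bound for $\sup_\delta D_d(f_\delta,\epsilon)$.

Suppose that this bound fails. Along a sequence $\epsilon\to0$, we can then choose odd integers $N\to\infty$ with

$$N\ge2+\sup_\delta D_d(f_\delta,\epsilon),\qquad N\epsilon^{1/4}\to0.$$

Take $\delta=(\epsilon^{1/4}/N)^{1/2}$, so that

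$$N\delta\to0,\qquad\epsilon/\delta^4\to0.\tag{11}$$

Let $\lambda\in\mathcal P$ have degree at most $N-2$ and satisfy $f_\delta+\lambda g+\epsilon w^d\in\mathcal P$.

*Step 1: change of variables.* The functions $f_\delta$, $g$ and $w$ are even in $x_1$. By averaging, we may assume that $\lambda$ is also even in $x_1$. Set $x_i=0$ for $i>q+1$. Then $x_1^2$ equals $1-t$ minus the sum of some of the $y_i^2$. So $\lambda=L(t,y)$ for a polynomial $L$ such that $L(z^2,y)$ has degree at most $N-2$ in $(z,y)\in\mathbb R\times\mathbb R^q$.

Every real $(t,y)$ with $|t|\le\frac14$ and all $|y_i|\le\frac12$ comes from a real $x$ in a fixed bounded set. On this box,

$$L\ge0,\qquad\Phi_\delta-tL+C\epsilon\ge0.\tag{12}$$

*Step 2: coefficient bounds.* Write $\xi=(z,y)$ and $P(\xi)=z^2L(z^2,y)$. By (11) and (12),

$$0\le P(\xi)\le C(\|\xi\|^4+N^{-4})\qquad\text{on }[-\tfrac12,\tfrac12]^{q+1}.$$

By (4), the polynomial $P(\xi)\prod_i\kappa_N(2\xi_i)^4$ is bounded by $CN^{-4}$ on this cube. Its degree in each variable is at most $5N$. Applying (5) in one variable at a time, we see that it is bounded by $CN^{-4}$ on the complex polydisc $|\xi_i|\le1/N$.

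For large $N$, the factors $\kappa_N(2\xi_i)$ are bounded away from zero on this polydisc, because $(\sin s)/s$ has no zero with $|s|\le2$. Hence $|P|\le CN^{-4}$ there. The maximum principle gives

$$|L(t,y)|\le CN^{-2}\qquad\text{for complex }|t|\le N^{-2},\ |y_i|\le N^{-1}.$$

Give $t$ weight two and each $y_i$ weight one. By Cauchy's estimates, a monomial of weight $j$ in $L$ has a coefficient of modulus at most $CN^{j-2}$.

*Step 3: passage to the limit.* Let $\widetilde L(t,y)=\delta^{-2}L(\delta^2t,\delta y)$. Its coefficients of weight $j$ have modulus at most $C(N\delta)^{j-2}$. By (11), the sum of its terms of weight at least three tends to zero locally uniformly. By (12), on any fixed real compact set we eventually have

$$\widetilde L\ge0,\qquad\Phi_1-t\widetilde L+C\epsilon/\delta^4\ge0.$$

In particular, $\widetilde L$ is uniformly bounded on a ball in $\{t>1\}$. So a subsequence converges locally uniformly to a polynomial $\alpha t+\beta(y)$ with $\deg\beta\le2$.

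The limit is nonnegative, so $\alpha=0$ and $\beta\ge0$. Moreover, $\Phi_1-t\beta\ge0$ everywhere. By (10), $\beta$ vanishes at the three points corresponding to $e_1,e_2,e_3$, and hence at their barycenter. At this barycenter $\Phi_1$ is therefore nonnegative for every $t$, which contradicts (10). $\square$

The lower bound applies in particular to sums of squares. On an ellipsoid they also attain it. Step 2 of the following proof uses the polynomial kernel method of [3, 19], applied here to a small remainder of high degree.

**Theorem 5.2** *(Sums of squares on an ellipsoid) Let $g$ have a positive definite quadratic part and satisfy the Slater condition. For each $f\in\mathcal F_d(g)$ and $0<\epsilon\le1$, there are sums of squares $\sigma_0,\sigma_1$ of degree at most $C\epsilon^{-1/4}$ such that*

$$f+\sigma_1g+\epsilon=\sigma_0.$$

**Proof.** We may take $g=\|x\|^2-1$. Regard $f$ as a nonnegative function on the unit sphere $\mathbb S$ of $\mathbb R^{n+1}$, whose points we write as $\xi=(x,z)$. Fix an integer $N\ge1$.

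*Step 1: approximation by a sum of squares.* Choose a smooth $\psi\ge0$ supported in $(\frac12,2)$ with $\psi(1)=1$. Apply Lemma 2.2 to the smooth, compactly supported function

$$F(\xi)=\psi(\|\xi\|)\,f(x/\|\xi\|).$$

Let $b$ be one of the resulting functions $b_j$. Then $b$ and $b''$ are bounded by $C$. The tensors $G=bb''$ and $H=b'\otimes b''$ have continuous representatives with $\|G''\|_\infty+\|H'\|_\infty\le C$.

For almost every $(\xi,h)$,

$$b(\xi+h)=b(\xi)+b'(\xi)h+\int_0^1(1-s)\,b''(\xi+sh)[h,h]\,ds.$$

Multiply by $b(\xi)$, and use $b(\xi)=b(\xi+sh)-s\,b'(\xi+sh)h+O(\|h\|^2)$ inside the integral. The integral term becomes

$$\int_0^1(1-s)\big(G(\xi+sh)[h,h]-sH(\xi+sh)[h,h,h]\big)\,ds+O(\|h\|^4).$$

Expand $G$ to first order and $H$ to order zero at $\xi$. This yields

$$b(\xi)b(\xi+h)=b(\xi)^2+\pi_\xi(h)+O(\|h\|^4),\tag{13}$$

where $\pi_\xi$ is a polynomial of degree at most three without constant term. By continuity, (13) holds for all $(\xi,h)$.

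Choose a real even Schwartz function $\varphi$ whose Fourier transform is supported in the unit ball and equals one near the origin. Then $\int\varphi=1$, and all higher moments of $\varphi$ vanish. Put

$$\tilde b(\xi)=\int b(\xi+h/N)\varphi(h)\,dh.$$

The bound on $b''$ gives $\tilde b-b=O(N^{-2})$, and (13) gives $b(\tilde b-b)=O(N^{-4})$. Hence

$$\tilde b^2-b^2=2b(\tilde b-b)+(\tilde b-b)^2=O(N^{-4}).$$

The function $\tilde b$ is bounded by $C$, and its frequencies have norm at most $N$. By Bernstein's inequality, its derivative of order $m$ in any unit direction is at most $CN^m$. So its Taylor polynomial of degree $6N$ at the origin approximates it on $\mathbb S$ within $C(e/6)^{6N}$.

Let $\sigma$ be the sum of the squares of these $J$ Taylor polynomials. Then $E=f-\sigma$ is a polynomial of degree at most $D=12N+2d$, and

$$\|E\|_{\mathbb S}:=\max_{\mathbb S}|E|\le C_1N^{-4},$$

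where $C_1$ depends only on $n$ and $d$.

*Step 2: absorption of the remainder.* For an integer $R\ge1$, consider the Jackson kernel

$$k(\cos\theta)=c_R\Big(\frac{\sin(R\theta/2)}{\sin(\theta/2)}\Big)^{4n},\qquad(\mathcal Kh)(\xi)=\int_{\mathbb S}k(\xi^{\top}\xi')h(\xi')\,d\xi',$$

where $c_R$ is chosen so that $\mathcal K1=1$. The function $k$ is the square of a polynomial of degree $n(R-1)$.

The quotient of sines is at most $\min\{R,\pi/\theta\}$ in modulus, and it is at least $2R/\pi$ for $0<\theta\le\pi/R$. Integrating against $\sin^{n-1}\theta\,d\theta$ shows that the mean of $\theta$ under this kernel is at most $C/R$.

By the Funk–Hecke formula, $\mathcal K$ preserves the space of polynomial functions of degree at most $D$ on $\mathbb S$. For $h$ in this space, Bernstein's inequality on great circles gives

$$\|\mathcal Kh-h\|_{\mathbb S}\le(CD/R)\|h\|_{\mathbb S}.$$

Take $R=\lceil2CD\rceil$. Then $\mathcal K$ is invertible on this space, with $\|\mathcal K^{-1}\|\le2$. Therefore

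$$E+2C_1N^{-4}=\mathcal K\big(\mathcal K^{-1}E+2C_1N^{-4}\big)$$

is the image under $\mathcal K$ of a nonnegative function. Such an image has a positive semidefinite Gram matrix, so it is a sum of squares of degree $O(N)$ on $\mathbb S$.

*Step 3: return to the ball.* Adding $\sigma$, we see that $f+2C_1N^{-4}$ is a sum of squares of degree $O(N)$ on $\mathbb S$. Using $z^2=1-\|x\|^2$, write each square as $(p_i(x)+zq_i(x))^2$. Averaging over the two signs of $z$ gives

$$f+2C_1N^{-4}=\sum_ip_i^2+(1-\|x\|^2)\sum_iq_i^2.$$

This holds on the ball, and hence identically. Finally, take the least $N$ with $2C_1N^{-4}\le\epsilon$. $\square$

Consider the polynomial trust-region problem

$$(P)\qquad f^*=\min\{f(x):g(x)\le0\},$$

with $g$ as in Theorem 5.2. Its Lagrangian dual with multipliers of degree at most $2r$, and its Lasserre relaxation of level $r$, have the values

$$v_r=\sup_{\lambda\in\mathcal P,\ \deg\lambda\le2r}\ \inf_{x\in\mathbb R^n}\{f(x)+\lambda(x)g(x)\},$$

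$$\rho_r=\sup\{\gamma:\ f-\gamma=\sigma_0-\sigma_1g,\ \ \sigma_0,\sigma_1\text{ sums of squares},\ \ \deg\sigma_0,\ \deg(\sigma_1g)\le2r\}.$$

**Corollary 5.1** *(Duality gap) Let $g$ have a positive definite quadratic part and satisfy the Slater condition. There are $C$ and $r_0$, depending only on $n$, $d$ and $g$, such that*

$$0\le f^*-v_r\le f^*-\rho_r\le C\|f\|\,r^{-4}$$

*whenever $\deg f\le2d$ and $r\ge r_0$. If $n\ge4$, there are a quartic $f$ and $c'>0$ with $f^*-v_r\ge c'r^{-4}$ for all $r\ge1$.*

**Proof.** The definitions give $\rho_r\le v_r\le f^*$. Since $\|f-f^*\|\le C\|f\|$, the upper bound follows by applying Theorem 5.2 to a positive multiple of $f-f^*$.

For the lower bound, take the quartic of Theorem 5.1 with $d=2$, for which $f^*=0$. Choose $0<c'\le\epsilon_0$ with $c\,(c')^{-1/4}>2$, and put $\epsilon=c'r^{-4}$. If $v_r>-\epsilon$, then $D_2(f,\epsilon)\le2r$, because $w\ge1$. But Theorem 5.1 gives $D_2(f,\epsilon)\ge c\,\epsilon^{-1/4}>2r$. Hence $v_r\le-c'r^{-4}$. $\square$

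For $n=2$ the upper bounds above remain valid, but we have not determined the exact worst-case order of the multiplier degree.

## References

[1] L. Baldi and L. Slot, *Degree bounds for Putinar's Positivstellensatz on the hypercube*, SIAM Journal on Applied Algebra and Geometry, **8** (2024), 1–25.

[2] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[3] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Mathematical Programming, **190** (2021), 331–360.

[4] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proceedings of the National Academy of Sciences USA, **75** (1978), 4673–4674.

[5] V. Jeyakumar, N. Q. Huy and G. Y. Li, *Necessary and sufficient conditions for S-lemma and nonconvex quadratic optimization*, Optimization and Engineering, **10** (2009), 491–503.

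[6] S. Kuhlmann and M. Marshall, *Positivity, sums of squares and the multi-dimensional moment problem*, Transactions of the American Mathematical Society, **354** (2002), 4285–4301.

[7] N. Lerner and Y. Morimoto, *On the Fefferman–Phong inequality and a Wiener-type algebra of pseudodifferential operators*, Publications of the Research Institute for Mathematical Sciences, **43** (2007), 329–371.

[8] N. H. A. Mai, J. B. Lasserre and V. Magron, *Positivity certificates and polynomial optimization on non-compact semialgebraic sets*, Mathematical Programming, **194** (2022), 443–485.

[9] M. Marshall, *Polynomials non-negative on a strip*, Proceedings of the American Mathematical Society, **138** (2010), 1559–1567.

[10] I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Review, **49** (2007), 371–418.

[11] V. Powers, *Positive polynomials and the moment problem for cylinders with compact cross-section*, Journal of Pure and Applied Algebra, **188** (2004), 217–226.

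[12] V. Powers and C. Scheiderer, *The moment problem for non-compact semialgebraic sets*, Advances in Geometry, **1** (2001), 71–88.

[13] M. Putinar, *Positive polynomials on compact semi-algebraic sets*, Indiana University Mathematics Journal, **42** (1993), 969–984.

[14] M. Putinar and F.-H. Vasilescu, *Solving moment problems by dimensional extension*, Annals of Mathematics, **149** (1999), 1087–1107.

[15] B. Reznick, *Some concrete aspects of Hilbert's 17th problem*, Contemporary Mathematics, **253** (2000), 251–272.

[16] C. Scheiderer, *Sums of squares of regular functions on real algebraic varieties*, Transactions of the American Mathematical Society, **352** (2000), 1039–1069.

[17] C. Scheiderer, *Sums of squares on real algebraic surfaces*, Manuscripta Mathematica, **119** (2006), 395–410.

[18] M. Schweighofer, *Optimization of polynomials on compact semialgebraic sets*, SIAM Journal on Optimization, **15** (2005), 805–825.

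[19] L. Slot, *Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel*, SIAM Journal on Optimization, **32** (2022), 2612–2635.

[20] G. Stengle, *Complexity estimates for the Schmüdgen Positivstellensatz*, Journal of Complexity, **12** (1996), 167–174.

[21] Y. Zhao and T. Gan, *Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares*, arXiv:2610.26976, 2026.
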